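# Short Proofs of the Performance and Stability Theorems for Topological Least Mean Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the main theorem of Marinucci, Battiloro and Di Lorenzo on the steady-state error and convergence rate of least-mean-squares (LMS) filters over simplicial complexes. We measure the error in the norm defined by the inverse regressor covariance. In this norm, one identity yields stability, existence of the steady state, and both first-order formulas with explicit remainders. The proof covers the full step-size range of the approximate model used in the original work. It also applies word for word to the exact algorithm, under a step-size condition that an example shows to be sharp. Finally, we prove their stability theorem for the distributed algorithm by one direct estimate.

**Index Terms**—Adaptive filtering, simplicial complexes, mean-square analysis, diffusion strategies.

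## I. Introduction

Flows on traffic, hydraulic and communication networks are signals indexed by edges. Topological signal processing represents them on simplicial complexes [2] and filters them with polynomials of Hodge Laplacians [3]. Marinucci, Battiloro and Di Lorenzo [1] learn such a filter from randomly sampled streaming data with an LMS recursion, called Topo-LMS. Their main theorem [1, Thm. 1], which has a graph counterpart in [4], gives the steady-state mean-square deviation (MSD) and the convergence rate to first order in the step-size. Their other theorem [1, Thm. 2] shows that one agent with a non-singular covariance makes the distributed algorithm stable in the mean.

Mean-square analyses usually start from the weighted variance relation [5]. The proof in [1] replaces the transition matrix of this relation by a Kronecker square, without estimating the error. It then sums two matrix series and treats the rate separately. The approximate model can also be solved mode by mode, as in classical LMS theory [6]. That calculation is short, but it does not carry over to the algorithm itself, whose modes are coupled by fourth moments. For the exact recursion with rank-one updates, Défossez and Bach [7] bound the rate through a generalized eigenvalue problem on symmetric matrices. Our upper bound on the rate has the same form as one of theirs.

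The closest work is that of Jain *et al.* [8], which contains the simplest rigorous derivation of the MSD expansion known to us. It treats rank-one updates, allows regressor-dependent noise, and uses four lemmas. First, the initial condition is forgotten in the Euclidean norm. Second, the covariance started from zero converges monotonically. Third, the limit obeys a crude bound, found by inverting an auxiliary operator and summing a series of operator products. Finally, one multiplies the stationary equation by the inverse covariance and takes the trace.

We keep the weight from that last step and use it from the start, which makes the first three lemmas unnecessary. The same weight proves convergence, and the remainder is bounded by a small multiple of the MSD itself, so no preliminary bound is needed. Inverse-covariance weights have also served as potentials in other analyses of stochastic gradient descent [9], [10]. Our contribution is the shortened argument, not the weight.

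**Contributions.**

- We derive both conclusions of [1, Thm. 1] from one identity, for the approximate and exact models at once. No operator on matrices is inverted, and no bias–variance decomposition is used.
- We show that the step-size range stated in [1] is valid for the approximate model but can fail for the exact one, and we give a correct range for the latter.
- We prove [1, Thm. 2] without its analysis of equality cases and without Perron–Frobenius theory. The estimate is a direct version of the classical convergence criterion for substochastic matrices (see [11, Cor. 2.7]). Passing from blocks to their norms is also standard [12], [13].

**Outline.** Section II fixes the setting. Sections III and IV state the centralized and distributed results. Section V gives the example, and Section VI concludes. The appendices contain the proofs, which invoke none of the cited results.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\otimes$ for the Kronecker product. The order $\preceq$ on symmetric matrices is the positive semi-definite order. Inequalities between vectors are entrywise.

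## II. Background

**Simplicial complexes.** Consider an oriented two-dimensional complex with $E$ edges. Let $\mathbf B_1$ and $\mathbf B_2$ be its vertex–edge and edge–triangle incidence matrices. The lower and upper Laplacians, $\mathbf L_d=\mathbf B_1^T\mathbf B_1$ and $\mathbf L_u=\mathbf B_2\mathbf B_2^T$, act on edge signals in $\mathbb R^E$.

**Filters.** A filter of order $M$ with coefficients $\mathbf h\in\mathbb R^{2M+1}$ maps a stream of edge signals $\mathbf x(n)$ to $\mathbf X(n)\mathbf h$, where

$$
\mathbf X(n)=\big[\mathbf x(n),\ \mathbf L_u\mathbf x(n-1),\dots,\mathbf L_u^M\mathbf x(n-M),\ \mathbf L_d\mathbf x(n-1),\dots,\mathbf L_d^M\mathbf x(n-M)\big].
$$

## III. Topological Adaptive Least Mean Squares

The observations and the Topo-LMS recursion of [1] are

$$
\mathbf y(n)=\mathbf D(n)\big[\mathbf X(n)\mathbf h^o+\mathbf v(n)\big], \tag{1}
$$

$$
\mathbf h(n+1)=\mathbf h(n)+\mu\,\mathbf X(n)^T\mathbf D(n)\big[\mathbf y(n)-\mathbf X(n)\mathbf h(n)\big]. \tag{2}
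$$

Here $\mathbf D(n)=\operatorname{diag}(d_1(n),\dots,d_E(n))$ selects the observed edges. The noise $\mathbf v(n)$ is i.i.d., has zero mean and diagonal covariance $\mathbf C_v$, and is independent of the signal and sampling processes. The initial estimate is square integrable and independent of the data. We use the hypotheses of [1].

*Assumption 1 (Independent sampling):* The $d_i(n)$ are Bernoulli variables with means $p_i$, independent of each other and of the signal.

*Assumption 2 (Stationarity):* The process $\mathbf x(n)$ has zero mean and is wide-sense stationary.

*Assumption 3 (Independent regressors):* The matrices $\mathbf D(n)\mathbf X(n)$ are independent over time, and the matrix $\mathbf C$ below is positive definite.

With $\mathbf P=\operatorname{diag}(p_1,\dots,p_E)$, put

$$
\mathbf C=\mathbb E\{\mathbf X(n)^T\mathbf P\mathbf X(n)\},\qquad
\mathbf G=\mathbb E\{\mathbf X(n)^T\mathbf P\mathbf C_v\mathbf X(n)\}.
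$$

These are $\mathbf C_X(\mathbf p)$ and $\mathbf G(\mathbf p)$ in [1]. Let $\delta=\lambda_{\min}(\mathbf C)$ and $\nu=\lambda_{\max}(\mathbf C)$.

### A. Stochastic Behavior

By (1) and (2), the error $\widetilde{\mathbf h}(n)=\mathbf h^o-\mathbf h(n)$ satisfies

$$
\widetilde{\mathbf h}(n+1)=\mathbf Q(n)\widetilde{\mathbf h}(n)-\mu\,\mathbf g(n),\qquad \mathbf Q(n)=\mathbf I-\mu\mathbf R(n). \tag{3}
$$

The matrix $\mathbf R(n)=\mathbf X(n)^T\mathbf D(n)\mathbf X(n)$ is symmetric with mean $\mathbf C$. The vector $\mathbf g(n)=\mathbf X(n)^T\mathbf D(n)\mathbf v(n)$ has covariance $\mathbf G$. Following [1], define

$$
\mathrm{MSD}=\lim_{n\to\infty}\mathbb E\|\widetilde{\mathbf h}(n)\|^2,\qquad
\mathbf F=\mathbb E\{\mathbf Q(n)\otimes\mathbf Q(n)\},\qquad \alpha=\|\mathbf F\|,
$$

and call $\alpha$ the convergence rate. We treat two models together.

- The *exact model* is (3) as written. As the definition of $\alpha$ presupposes, the second moments of $\mathbf R(n)$ are finite and do not depend on $n$.
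- The *approximate model* is (3) with $\mathbf R(n)$ replaced by $\mathbf C$. Then $\mathbf F=(\mathbf I-\mu\mathbf C)\otimes(\mathbf I-\mu\mathbf C)$, which is the substitution under which [1] proves its theorem.

For $\boldsymbol\Sigma\succeq\mathbf 0$, let

$$
m_n(\boldsymbol\Sigma)=\mathbb E\{\widetilde{\mathbf h}(n)^T\boldsymbol\Sigma\,\widetilde{\mathbf h}(n)\},\qquad
\mathcal F(\boldsymbol\Sigma)=\mathbb E\{\mathbf Q(n)\boldsymbol\Sigma\mathbf Q(n)\}.
$$

Both are linear in $\boldsymbol\Sigma$ and preserve order. In either model, $\mathbf Q(n)$ is independent of $\widetilde{\mathbf h}(n)$. Also, $\mathbf v(n)$ has zero mean and is independent of the pair $(\widetilde{\mathbf h}(n),\mathbf D(n)\mathbf X(n))$. The cross term in the weighted square of (3) therefore has zero mean, which gives the usual variance relation

$$
m_{n+1}(\boldsymbol\Sigma)=m_n(\mathcal F(\boldsymbol\Sigma))+\mu^2\operatorname{Tr}(\mathbf G\boldsymbol\Sigma). \tag{4}
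$$

Iterating it gives

$$
m_n(\boldsymbol\Sigma)=m_0(\mathcal F^n(\boldsymbol\Sigma))+\mu^2\sum_{j=0}^{n-1}\operatorname{Tr}\big(\mathbf G\,\mathcal F^j(\boldsymbol\Sigma)\big). \tag{5}
$$

### B. Steady-State Error and Convergence Rate

Define

$$
\mathbf H=\mathbb E\{\mathbf R(n)\mathbf C^{-1}\mathbf R(n)\},\qquad \eta=\lambda_{\max}(\mathbf H).
$$

The constant $\eta>0$ does not depend on $\mu$. In the approximate model, $\mathbf H=\mathbf C$ and $\eta=\nu$.

**Theorem 1.** *Let Assumptions 1–3 hold, in either model, and let $0<\mu<2/\eta$. Put $\theta=\mu\eta/2$. Then the limit defining the MSD exists, and*

$$
\frac{\mu}{2}\operatorname{Tr}(\mathbf G\mathbf C^{-1})\ \le\ \mathrm{MSD}\ \le\ \frac{1}{1-\theta}\cdot\frac{\mu}{2}\operatorname{Tr}(\mathbf G\mathbf C^{-1}), \tag{6}
$$

$$
1-2\mu\delta\ \le\ \alpha\ \le\ 1-2\mu\delta(1-\theta). \tag{7}
$$

*In particular, as $\mu\to0$,*

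$$
\mathrm{MSD}=\frac{\mu}{2}\operatorname{Tr}(\mathbf G\mathbf C^{-1})+O(\mu^2),\qquad \alpha=1-2\mu\delta+O(\mu^2).
$$

*Proof:* See Appendix A.

**Remark 1.** Theorem 1 contains the whole result proved in [1, Thm. 1]. In the approximate model, our hypothesis is exactly their condition $0<\mu<2/\nu$. Their further condition $\mu\ll2\delta/\nu^2$ gives $\theta\le\mu\nu^2/(2\delta)\ll1$, so (7) yields $\alpha\simeq1-2\mu\delta$. In the exact model the same expansions hold, but $\mu<2/\nu$ alone does not guarantee a finite MSD (Section V).

## IV. Distributed Topological Least Mean Squares

Let $\mathbf z_i(n)^T$ be row $i$ of $\mathbf X(n)$. Let $\mathbf A=[a_{ij}]$ be an $E\times E$ stochastic matrix, that is, a nonnegative matrix with unit row sums. In the distributed algorithm of [1], edge $i$ computes

$$
\mathbf h_i(n+1)=\sum_j a_{ij}\Big[\mathbf h_j(n)+\mu_jd_j(n)\mathbf z_j(n)\big(y_j(n)-\mathbf z_j(n)^T\mathbf h_j(n)\big)\Big]. \tag{8}
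$$

Put $\mathbf C_j=\mathbb E\{d_j(n)\mathbf z_j(n)\mathbf z_j(n)^T\}\succeq\mathbf 0$ and $\mathbf T_j=\mathbf I-\mu_j\mathbf C_j$. As in [1], the regressors are independent over time, so the current regressors are independent of the current estimates. Subtracting (8) from $\mathbf h^o$ and taking expectations gives

$$
\mathbb E\{\mathbf h^o-\mathbf h_i(n+1)\}=\sum_j a_{ij}\mathbf T_j\,\mathbb E\{\mathbf h^o-\mathbf h_j(n)\}.
$$

Thus the stacked mean error is multiplied at each step by the block matrix $\mathbf B=[a_{ij}\mathbf T_j]$. No fourth moments are needed here.

**Definition 1.** We call $\mathbf A$ *irreducible* if for all $i,j$ there is an integer $s\ge1$ with $[\mathbf A^s]_{ij}>0$.

**Theorem 2** ([1, Thm. 2]). *Let $\mathbf A$ be stochastic and irreducible. Suppose that $\mu_j>0$ and $\mu_j\rho(\mathbf C_j)<2$ for every $j$, and that some $\mathbf C_k$ is non-singular. Then $\rho(\mathbf B)<1$, and hence $\mathbb E\{\mathbf h_i(n)\}\to\mathbf h^o$ for every $i$.*

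*Proof:* See Appendix B.

**Remark 2.** The proof uses only that from each index one can reach some $k$ with $\mathbf C_k$ non-singular. It therefore also covers the disconnected networks of [1, Remark 2].

## V. A Sharpness Example

Take the edges $(1,2),(2,3),(1,3),(1,4)$ and fill the triangle $(1,2,3)$. Let $M=1$. Always sample the first edge and no other, with noise variance $\sigma^2>0$. The linear forms

$$
x_1,\qquad [\mathbf L_u\mathbf x]_1=x_1+x_2-x_3,\qquad [\mathbf L_d\mathbf x]_1=2x_1-x_2+x_3+x_4
$$

are linearly independent. We can therefore choose i.i.d. zero-mean Gaussian signals $\mathbf x(n)$ for which these forms are independent standard normal variables. The vectors $\mathbf z_1(n)$ are then i.i.d. $\mathcal N(\mathbf 0,\mathbf I_3)$, and Assumptions 1–3 hold exactly.

In the exact model, $\mathbf C=\mathbf I$, $\mathbf G=\sigma^2\mathbf I$, and $\mathbf H=\mathbb E\{\|\mathbf z_1\|^2\mathbf z_1\mathbf z_1^T\}=5\mathbf I$. Relation (4) becomes

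$$
m_{n+1}(\mathbf I)=(1-2\mu+5\mu^2)\,m_n(\mathbf I)+3\mu^2\sigma^2 .
$$

For $\mu<2/5=2/\eta$, the MSD is $3\mu\sigma^2/(2-5\mu)$, which equals the upper bound in (6). For $\mu\ge2/5$, the mean-square error diverges, although $2/\nu=2$. Hence the constant in the condition $\mu<2/\eta$ cannot be increased, and $\eta$ cannot be replaced by $\nu$ in the exact model.

## VI. Conclusions

The first-order performance formulas for Topo-LMS follow from evaluating the variance relation at one weight, the inverse regressor covariance. The same number $\mu\eta/2$ controls the accuracy of both formulas, with or without the usual approximation of fourth moments. Mean stability of the distributed algorithm follows by bounding a power of each eigenvalue's modulus by an average of the local contraction factors.

## Appendix A: Proof of Theorem 1

Put $\mathbf W=\mathbf C^{-1}$ and $\mathbf N=\mathbf I-\frac{\mu}{2}\mathbf H$. Expanding $\mathbf Q(n)\mathbf W\mathbf Q(n)$ and using $\mathbb E\{\mathbf R(n)\}=\mathbf C$ gives

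$$
\mathcal F(\mathbf W)=\mathbf W-2\mu\mathbf N,\qquad\text{where}\quad (1-\theta)\mathbf I\preceq\mathbf N\preceq\mathbf I. \tag{9}
$$

Since $\delta\mathbf W\preceq\mathbf I$, it follows that $\mathbf 0\preceq\mathcal F(\mathbf W)\preceq\beta\mathbf W$ with $\beta=1-2\mu\delta(1-\theta)\in[0,1)$. Every $\boldsymbol\Sigma\succeq\mathbf 0$ satisfies $\boldsymbol\Sigma\preceq c\mathbf W$ for some $c$, and $\mathcal F$ preserves order, so

$$
\mathbf 0\preceq\mathcal F^n(\boldsymbol\Sigma)\preceq c\,\beta^n\mathbf W. \tag{10}
$$

*The MSD.* By (5) and (10), $m_n(\boldsymbol\Sigma)$ has a finite limit $m(\boldsymbol\Sigma)$. Take $\boldsymbol\Sigma=\mathbf W$ in (4), insert (9), and let $n\to\infty$. The terms $m(\mathbf W)$ cancel, leaving

$$
m(\mathbf N)=\frac{\mu}{2}\operatorname{Tr}(\mathbf G\mathbf W).
$$

By (9), the left side lies between $(1-\theta)\,m(\mathbf I)$ and $m(\mathbf I)=\mathrm{MSD}$. This proves (6).

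*The rate.* Let $\boldsymbol\Phi_n=\mathbf Q(0)\cdots\mathbf Q(n-1)$. By independence, $\mathbf F^n=\mathbb E\{\boldsymbol\Phi_n\otimes\boldsymbol\Phi_n\}$ and $\mathcal F^n(\mathbf I)=\mathbb E\{\boldsymbol\Phi_n\boldsymbol\Phi_n^T\}$. As $\mathbf F$ is symmetric, (10) gives

$$
\alpha^n=\|\mathbf F^n\|\le\mathbb E\|\boldsymbol\Phi_n\|^2\le\operatorname{Tr}\mathcal F^n(\mathbf I)=O(\beta^n),
$$

so $\alpha\le\beta$. For the lower bound, take a unit vector $\mathbf u$ with $\mathbf u^T\mathbf C\mathbf u=\delta$. Then

$$
\alpha\ge(\mathbf u\otimes\mathbf u)^T\mathbf F(\mathbf u\otimes\mathbf u)=\mathbb E\big\{(1-\mu\,\mathbf u^T\mathbf R(n)\mathbf u)^2\big\}\ge1-2\mu\delta .
$$

This proves (7). ∎

## Appendix B: Proof of Theorem 2

Each $\mathbf T_j$ is symmetric with spectrum in $(-1,1]$, and $1$ is not an eigenvalue of $\mathbf T_k$. Hence $t_j=\|\mathbf T_j\|\le1$ for all $j$, and $t_k<1$.

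Let $\mathbf B\mathbf w=\lambda\mathbf w$ with $\mathbf w\ne\mathbf 0$, over $\mathbb C$. Scale $\mathbf w$ so that its block norms $u_j=\|\mathbf w_j\|$ have maximum $u_r=1$. The triangle inequality gives $|\lambda|u_i\le\sum_ja_{ij}t_ju_j$. Since $t_j\le1$ and $u_j\le1$, the vectors $\mathbf u=(u_j)$ and $\mathbf t=(t_j)$ satisfy

$$
|\lambda|\mathbf u\le\mathbf A\mathbf u\qquad\text{and}\qquad|\lambda|\mathbf u\le\mathbf A\mathbf t .
$$

Choose $s\ge1$ with $[\mathbf A^s]_{rk}>0$. Using the first inequality $s-1$ times and then the second gives $|\lambda|^s\mathbf u\le\mathbf A^s\mathbf t$. Since $\mathbf A^s$ is stochastic, entry $r$ yields

$$
|\lambda|^s\le\sum_j[\mathbf A^s]_{rj}\,t_j\le1-[\mathbf A^s]_{rk}(1-t_k)<1 .
$$

Thus $\rho(\mathbf B)<1$. ∎
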